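# On the Number of Sampling-Period Stability Switches in Wireless Networked Control Systems with Scalar Plants and I.I.D. Scheduling

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask how often a wireless networked control system (WNCS) can lose and regain mean-square stabilizability as its sampling period increases. We use the model of Deng, Tan and Wong, in which $N$ unstable scalar plants with a common sampling period and a one-frame input delay share a channel under linear predictive control and i.i.d. scheduling. For the perfect channel, we prove that the maximum number of such switches is $\Theta(N^{1/(2\beta)})$. Here $\beta\approx1.6755$ is a zero of an explicit combination of two Dirichlet series, so the exponent is about $0.298$. At most $O(\min\{L^{1/(2\beta-1)},N/L\})$ of these switches occur between the periods $L$ and $2L$. Conversely, stabilizability can be prescribed arbitrarily on any set of periods in that range whose size is at most a small constant times this minimum. For imperfect channels, we show that at least $N-2$ switches can occur. Finally, for all channel qualities, halving the instability rates of a system that is stabilizable at one period makes it stabilizable at every longer period, and the factor one half is best possible.

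## I. Introduction

The sampling period is a basic design parameter of a wireless networked control system (WNCS) [1], [2]. A longer period lets unstable plants drift further between updates, but it also gives the scheduler more slots in which to deliver each update. The periods at which the system can be stabilized therefore need not form an interval.

Deng, Tan and Wong [3] obtained an exact stability condition for $N$ scalar plants sharing one channel. They combined the maximum dropout rate of [4] with the timely capacity region of [5], [6]. For a perfect channel, they proved that all periods beyond a threshold $h_{\min}\le N$ are stabilizing. They also gave a six-plant example in which stabilizability switches twice, and a two-plant example over an imperfect channel in which it switches three times. Related effects have been reported in other models, including non-monotone feasibility in the hold length for an oscillatory plant [7] and a window of admissible periods under Brownian feedback [8].

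These examples lead us to ask *how many times stabilizability can switch*. To our knowledge, this question has not been studied. For the perfect channel, [3] gives the upper bound $N-1$ and leaves open whether the number is bounded. We show that it grows as a fractional power of $N$.

Our problem is to count the sign changes of a sum of $N$ dilates of one function, minus a linear term. Linear and polynomial zero bounds are known for some other families with arbitrary real coefficients [9]. A sublinear bound is possible here because every plant enters with coefficient one. This connects the problem to equal-weight quadrature, studied by Bernstein and later by Kane [10] and by Gilboa and Peled [11]. We borrow two ideas from that literature. The first, due to Bernstein (see [11]), is to force a node of unit weight into a region of small mass. The second is Kane's topological construction of nodes from a total-variation inequality [10, Prop. 20]. The estimates in [10], [11] for polynomials do not cover our functions, so we prove the ones that we need.

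Our contributions, all within the model of [3], are listed below and collected in Table I.

- For the perfect channel, the maximum number of switches is $\Theta(N^{1/(2\beta)})$, with $\beta$ defined in Sec. III-B.
- For the perfect channel, we bound the number of switches between $L$ and $2L$. We also show that every pattern of up to a constant fraction of this length occurs.
- For imperfect channels, we construct systems with at least $N-2$ switches.
- For all channel qualities, stabilizability passes to every longer period if the instability rates are halved. No larger constant factor works for all systems.

**Table I. Main results**

| | Perfect channel | General channel |
|---|---|---|
| Maximum number of switches | $\Theta(N^{1/(2\beta)})$ (Theorem 1) | At least $N-2$ (Theorem 4) |
| Periods between $L$ and $2L$ | Theorems 2 and 3 | Not treated |
| Passing to longer periods | Halving $A_i$ suffices (Theorem 5) | Halving $A_i$ suffices and is sharp (Theorem 5) |

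Sec. II recalls the model, and Sec. III analyzes its stability condition. Secs. IV and V treat perfect and imperfect channels. Sec. VI proves the monotonic property, and Sec. VII concludes.

We write $[N]=\{1,\dots,N\}$, $x^+=\max\{x,0\}$ and $\mathrm i=\sqrt{-1}$. The notation $X\lesssim Y$ means $X\le CY$ for an absolute constant $C$, and $X\asymp Y$ means $X\lesssim Y\lesssim X$.

## II. System Model

**Sub-System Dynamics.** Plant $i\in[N]$ has a scalar state with $\dot x^i=A_ix^i+B_iu^i$, where $A_i>0$ and $B_i\ne0$. Time is divided into slots of length $\Delta$. All plants are sampled once per frame of $h\in\mathbb Z^+$ slots, and the sampled states obey
$$x^i_{k+1}=\bar A_ix^i_k+\gamma^i_{k-1}\bar B_iu^i_{k-1},\tag{1}$$
where $\bar A_i=e^{A_ih\Delta}$ and $\bar B_i=\int_0^{h\Delta}e^{A_i\tau}B_i\,d\tau$. The variable $\gamma^i_k\in\{0,1\}$ indicates whether $u^i_k$ is delivered within frame $k$.

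**Wireless Channel and Scheduler.** The scheduler sends at most one packet per slot and receives an immediate acknowledgement. A transmission to plant $i$ succeeds independently with probability $p_i\in(0,1]$. The channel is *perfect* if every $p_i$ equals $1$.

**Design Spaces.** As in [3], controls are linear in the predicted state. The scheduling policy must make $\{\gamma^i_k\}_{k\ge1}$ i.i.d. for each $i$.

**Stability Switches.** A period $h$ is *stabilizing* if some such pair of policies gives $\mathbb E|x^i_k|^2\to0$ for all $i$ and all initial conditions. We call $h\in\mathbb Z^+$ a *switch* if exactly one of $h$ and $h+1$ is stabilizing. The parameters $A_i$, $B_i$, $p_i$ and $\Delta$ stay fixed as $h$ varies.

## III. Stability Analysis

### A. Stability Condition [3]

Put $\alpha_i=2A_i\Delta$ and
$$q(x)=\frac1{e^{2x}-e^x+1},\qquad g(x)=1-q(x).\tag{2}$$
Let $\Theta_i$ be independent geometric variables on $\mathbb Z^+$ with means $1/p_i$, and let $\Theta_{\mathcal S}=\sum_{i\in\mathcal S}\Theta_i$. By [3, Theorem 1 and Sec. III-C], $h$ is stabilizing if and only if every nonempty $\mathcal S\subset[N]$ satisfies
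$$\sum_{i\in\mathcal S}\frac{g(\alpha_ih)}{p_i}+\mathbb E[(h-\Theta_{\mathcal S})^+]<h.\tag{3}$$
This is the only fact about (1) that we use. Since $(h-t)^+=h-t+(t-h)^+$, inequality (3) is equivalent to
$$E_{\mathcal S}(h)\triangleq\mathbb E[(\Theta_{\mathcal S}-h)^+]<\sum_{i\in\mathcal S}\frac{q(\alpha_ih)}{p_i}.\tag{4}$$
For the perfect channel, these conditions reduce to
$$f(h)\triangleq\sum_{i=1}^Ng(\alpha_ih)-h<0.\tag{5}$$

### B. The Exponent $\beta$

We have $g(x)=x+x^2/2+O(x^3)$ near $0$, and $g(x)\asymp\min\{x,1\}$ for $x>0$. Define
$$\varphi(x)=g(x)-x,\qquad K(x)=\frac{g(x)}x,\qquad u(\xi)=\frac{\xi^2}{1+\xi}.$$
For $1<\operatorname{Re}s<2$, define $G(s)=\int_0^\infty\varphi(x)x^{-s-1}dx$ and
$$D(s)=\sin\Big(\frac{\pi s}2+\frac\pi6\Big)\sum_{n\ge0}\frac1{(6n+1)^{s+1}}+\sin\Big(\frac{\pi s}2-\frac\pi6\Big)\sum_{n\ge0}\frac1{(6n+5)^{s+1}}.\tag{6}$$

**Lemma 1.**

(a) The poles of $g$ are $\mathrm iy$ for $y\in Y=\{\pm\pi/3\}+2\pi\mathbb Z$. They are simple, with residue $r_y=e^{\pm\mathrm i\pi/6}/\sqrt3$ for $y\in\pm\pi/3+2\pi\mathbb Z$, and
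$$\varphi(x)=\sum_{y\in Y}\frac{\mathrm ir_y}{y}\,u\Big(\frac{\mathrm ix}y\Big).\tag{7}$$

(b) $D$ has exactly one zero $\beta$ in the real interval $(1,2)$. It satisfies $1.6<\beta<1.8$ and $G(\beta)=0$. Moreover, $|G(a+\mathrm i\tau)|\gtrsim e^{-\pi|\tau|/2}$ for $a\in\{1.6,1.8\}$ and $\tau\in\mathbb R$.

(c) For $x>0$, we have $\psi(x)\triangleq x^\beta\int_0^xK'(t)t^{1-\beta}dt\asymp\min\{x^2,1\}$.

*Proof:* The proof is in Appendix A. ∎

Numerically, $\beta\approx1.6755$, $1/(2\beta)\approx0.298$ and $1/(2\beta-1)\approx0.425$. No proof relies on these approximations.

## IV. The Perfect-Channel Case

Let $\sigma(N)$ be the largest number of switches of a perfect-channel WNCS with $N$ sub-systems.

**Theorem 1.** For all $N\ge2$, we have $\sigma(N)\asymp N^{1/(2\beta)}$.

We derive this from two local results. For $L\in\mathbb Z^+$, put
$$d(L,N)=\min\{L^{1/(2\beta-1)},\,N/L\}.$$

**Theorem 2.** There is an absolute constant $C$ such that every perfect-channel WNCS with $N$ sub-systems has at most $C\,d(L,N)$ switches in $[L,2L)$.

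**Theorem 3.** There is an absolute constant $c_0\in(0,1]$ with the following property. Let $h_1,\dots,h_m\in[L,2L]$ be distinct integers with $m\le c_0\,d(L,N)$, and let $\mathcal J\subset[m]$. Then some perfect-channel WNCS with exactly $N$ sub-systems has $f(h_j)<0$ for $j\in\mathcal J$ and $f(h_j)>0$ for $j\notin\mathcal J$.

*Proof of Theorem 1:* The two terms in $d(L,N)$ both equal $N^{1/(2\beta)}$ at $L_*=N^{1-1/(2\beta)}$. Summing Theorem 2 over $L=1,2,4,\dots$ gives two geometric series, and hence the upper bound.

For the lower bound, take $L=\lceil L_*\rceil$ and $m=\lfloor c_0d(L,N)\rfloor\le L$. Theorem 3 gives alternating signs at $L,\dots,L+m-1$, and thus at least $m-1$ switches. This settles large $N$. For the remaining $N\ge2$ we have $\sigma(N)\ge1$, because large $\alpha_i$ give $f(1)>0>f(N)$. ∎

Theorem 2 also shows that the first $H$ periods contain $O(H^{1/(2\beta-1)})$ switches, however many plants share the perfect channel.

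### A. Upper Bound

Put $b_i=L\alpha_i$ and
$$f_L(x)=f(Lx)=\sum_ig(b_ix)-Lx,\qquad W(x)=\sum_i\min\{b_i^2x^2,1\}.$$
The function $W(x)$ is a smoothed count of the plants with $b_i\ge1/x$. Many zeros make $f_L$ small over a wide range, and we will see that $W$ must then grow like $x^\beta$ over that range.

**Lemma 2.** If $f_L$ has $2n$ distinct zeros in $[1,2]$, then
$$|f_L(x)|\lesssim e^{-2n\min\{x,1/x\}}\,W(x),\qquad 1/n\le x\le n.$$

*Proof:* The proof is in Appendix B. ∎

*Proof of Theorem 2:* Every period $h\ge N$ is stabilizing. We may therefore assume $L<N$, so that $d(L,N)\ge1$. Each switch $h$ gives a zero of $f$ in $[h,h+1]$, and each zero serves at most two switches. It suffices to prove $n\lesssim d(L,N)$ whenever $f_L$ has $2n$ distinct zeros $t_1,\dots,t_{2n}\in[1,2]$.

Let $M\ge1$ be a large absolute constant. We may assume $n\ge2M$. Put $x_-=M/n$ and $x_+=n/M$.

**Step 1: growth of $W$.** Define
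$$F(x)=\frac{f_L(x)}x=\sum_ib_iK(b_ix)-L,\qquad Z(x)=x^{-\beta}\sum_i\psi(b_ix).$$
Lemma 1(c) gives $Z(x)\asymp x^{-\beta}W(x)$, and differentiation gives $Z'(x)=x^{1-\beta}F'(x)$. Integrating by parts,
$$Z(x_2)-Z(x_1)=\big[x^{-\beta}f_L(x)\big]_{x_1}^{x_2}+(\beta-1)\int_{x_1}^{x_2}x^{-\beta}f_L(x)\frac{dx}x.$$
By Lemma 2, $|x^{-\beta}f_L(x)|\lesssim e^{-2n\min\{x,1/x\}}Z(x)$ on $[x_-,x_+]$. On this interval the exponential factor is at most $e^{-2M}$, and so is its integral against $dx/x$. Hence $\max Z-\min Z\lesssim e^{-2M}\max Z$ there. For large $M$ we obtain $\min Z\ge\frac12\max Z$, and therefore
$$W(x_+)\gtrsim(n/M)^{2\beta}\,W(x_-).\tag{8}$$

**Step 2: some plant is fast.** Since $K'(0)=1/2$, there is $\delta\in(0,1)$ with $K'\ge1/4$ on $[0,\delta]$. Suppose that $2b_ix_-\le\delta$ for all $i$. Then
$$F(2x_-)-F(x_-)\ge\frac{x_-}4\sum_ib_i^2=\frac{W(x_-)}{4x_-}.$$
However, Lemma 2 and $W(2x_-)\le4W(x_-)$ bound the left side by $O(e^{-2M})W(x_-)/x_-$. This is a contradiction for large $M$, which we now fix. Thus $W(x_-)\ge\delta^2/4$, and (8) gives $W(x_+)\gtrsim n^{2\beta}$.

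**Step 3: the two bounds.** Since $f_L(t_1)=0$,
$$W(x_+)\le x_+\sum_i\min\{b_it_1,1\}\lesssim x_+\sum_ig(b_it_1)=x_+Lt_1\lesssim nL.$$
Hence $n^{2\beta-1}\lesssim L$. Lemma 2 and $W\le N$ also give $Lx_+\le N+|f_L(x_+)|\lesssim N$, so $n\lesssim N/L$. ∎

The estimate in Step 3 also gives $W\lesssim L$ on $[1,2]$. By Lemma 2, if $f$ has $2n\ge4$ distinct zeros in $[L,2L]$, then $|f(h)|\lesssim e^{-n}h$ throughout that interval. A system with many switches in $[L,2L)$ is therefore exponentially close to the stability boundary there.

### B. Lower Bound

Fix distinct $t_1,\dots,t_m\in[1,2]$. For $\boldsymbol c\in\mathbb R^m$ and $1<a<2$, define
$$v(x)=\sum_jc_jg(t_jx),\qquad w(x)=v(x)-v'(0)x,\qquad\|w\|_a=\int_0^\infty|w(x)|x^{-a-1}dx.$$
Since $w(x)=\sum_jc_j\varphi(t_jx)$, we have
$$\int_0^\infty w(x)x^{-s-1}dx=G(s)\sum_jc_jt_j^s,\qquad1<\operatorname{Re}s<2.\tag{9}$$
In particular, $w\not\equiv0$ when $\boldsymbol c\ne0$. The constants in the next two lemmas do not depend on $m$, $\boldsymbol c$ or the $t_j$.

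**Lemma 3.** The following inequalities hold:

(i) $|w(x)|\lesssim m^{2-\beta}x^2\|w\|_\beta$ for $0<x\le1/m$;

(ii) $|w(x)|\lesssim m^{\beta-1}x\|w\|_\beta$ for $x\ge m$;

(iii) $\int_0^{\Lambda m}|w'|\le C_\Lambda m^\beta\|w\|_\beta$ for each $\Lambda\ge1$, where $C_\Lambda$ depends only on $\Lambda$.

*Proof:* The proof is in Appendix C. ∎

**Lemma 4.** There are absolute constants $\Lambda>1$ and $C_1$ with the following property. Let $\boldsymbol c\ne0$, and put $T=\Lambda m$, $S=\max_{[0,T]}v$ and $\Gamma=2TS-v'(0)$. Then $\Gamma>0$ and
$$\int_0^T|v'|\le C_1m^{2\beta-1}\Gamma.$$

*Proof:* The proof is in Appendix D. ∎

We now adapt the argument of [10, Prop. 20].

*Proof of Theorem 3:* Put $t_j=h_j/L$. For small enough $c_0$, the hypothesis gives $L\ge C_1m^{2\beta-1}$ and $N\ge2TL$. Since $S\ge v(0)=0$, Lemma 4 gives
$$NS-Lv'(0)-\frac12\int_0^T|v'|\ \ge\ \frac{L\Gamma}2>0\qquad(\boldsymbol c\ne0).$$
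By compactness, the left side is at least some $2\epsilon_0>0$ on the sphere $|\boldsymbol c|=1$.

For $|\boldsymbol c|\le1$, let $P_{\boldsymbol c}$ be the probability measure on $[0,T]$ with density proportional to $e^{\xi v(x)}$. The functions $v$ are uniformly Lipschitz, so $\int v\,dP_{\boldsymbol c}\to S$ uniformly in $\boldsymbol c$ as $\xi\to\infty$. Fix $\xi$ so that the difference is at most $\epsilon_0/N$.

Let $x_i(\boldsymbol c)\in(0,T)$ be the $(i-\frac12)/N$ quantile of $P_{\boldsymbol c}$. It is continuous in $\boldsymbol c$, because the density is positive and jointly continuous. The counting function of these $N$ points differs from $NP_{\boldsymbol c}([0,x])$ by at most $1/2$. Integration by parts therefore gives
$$\Big|\sum_iv(x_i(\boldsymbol c))-N\int v\,dP_{\boldsymbol c}\Big|\le\frac12\int_0^T|v'|.$$

Define $\Phi_j(\boldsymbol c)=\sum_ig(t_jx_i(\boldsymbol c))-Lt_j$ for $j\in[m]$. On the unit sphere,
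$$\langle\boldsymbol c,\Phi(\boldsymbol c)\rangle=\sum_iv(x_i(\boldsymbol c))-Lv'(0)\ge\epsilon_0.$$
Choose $\boldsymbol e\in\mathbb R^m$ with the required strict signs and $|\boldsymbol e|<\epsilon_0$. Then $\langle\boldsymbol c,\Phi(\boldsymbol c)-\boldsymbol e\rangle>0$ on the sphere. By Brouwer's theorem, $\Phi(\boldsymbol c)=\boldsymbol e$ for some $\boldsymbol c$ in the ball. The system with $\alpha_i=x_i(\boldsymbol c)/L$ has $f(h_j)=e_j$ for all $j$. ∎

## V. The Imperfect-Channel Case

Step 2 of the upper bound used the unit weight of each plant. In (3) the weights $1/p_i$ can vary, and the sublinear bound fails.

**Theorem 4.** For every $N\ge3$, some WNCS with $N$ sub-systems and suitable channel qualities $p_i$ has at least $N-2$ switches.

*Proof:* Put $m=N-1$. By Theorem 3, some perfect-channel system, possibly with many more than $N$ plants, has periods $h_1<\dots<h_m$ at which its function $f$ strictly alternates in sign. Carathéodory's theorem for cones in $\mathbb R^m$ gives $a_i,w_i>0$ with
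$$\sum_{i=1}^mw_i\,g(a_ih_j)=h_j+f(h_j),\qquad j\in[m].$$
If it gives fewer than $m$ terms, we split one of them.

For a large integer $\ell$ and a small $p_N>0$, define a new system by
$$\alpha_i=\frac{a_i}{\ell^2},\quad p_i=\frac1{\ell w_i}\quad(i\in[m]),\qquad\alpha_N=\Big(1-\frac1\ell\Big)p_N.$$
We test the periods $h=\ell^2h_j$.

For nonempty $\mathcal S\subset[m]$, the left side of (4) is at most $\mathbb E[\Theta_{\mathcal S}^2]/h$, which stays bounded as $\ell\to\infty$. The right side is $\ell\sum_{i\in\mathcal S}w_iq(a_ih_j)$, which tends to infinity. Fix $\ell$ so that all these inequalities hold and all $p_i\le1$.

Now let $p_N\to0$. If $N\in\mathcal S$, the expectation in (3) is at most $h^2p_N$, which tends to zero. Moreover,
$$\sum_{i=1}^N\frac{g(\alpha_ih)}{p_i}\ \longrightarrow\ \ell\big(h_j+f(h_j)\big)+\Big(1-\frac1\ell\Big)\ell^2h_j=h+\ell f(h_j).$$
Take $p_N$ small. If $f(h_j)>0$, then (3) fails for $\mathcal S=[N]$. If $f(h_j)<0$, then (3) holds for every $\mathcal S$. The periods $\ell^2h_j$ thus alternate between stabilizing and non-stabilizing, which gives at least $m-1$ switches. ∎

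## VI. A Monotonic Property in Terms of Sampling Period

Although switches can be numerous, lengthening the period costs at most a factor of two in the instability rates.

**Theorem 5.** Fix any $p_1,\dots,p_N\in(0,1]$. If $h$ is stabilizing for $(A_1,\dots,A_N)$, then every $h'\ge h$ is stabilizing for $(A_1/2,\dots,A_N/2)$. No larger constant can replace $1/2$ for all systems, even when $N=1$.

*Proof:* Log-concave sequences without internal zeros are closed under convolution [12]. They are also closed under taking tail sums, which are limits of convolutions with indicators of intervals. Geometric distributions are log-concave, so
$$E_{\mathcal S}(h)=\sum_{l\ge h}\mathbb P(\Theta_{\mathcal S}>l)$$
is log-concave on the integers $h\ge0$.

Note that $E_{\mathcal S}(0)=\sum_{i\in\mathcal S}1/p_i$. Put $\pi_i=1/(p_iE_{\mathcal S}(0))$ and $\theta=h'/h\ge1$. Log-concavity, (4) and Jensen's inequality give
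$$\frac{E_{\mathcal S}(h')}{E_{\mathcal S}(0)}\le\Big(\frac{E_{\mathcal S}(h)}{E_{\mathcal S}(0)}\Big)^\theta<\Big(\sum_{i\in\mathcal S}\pi_iq(\alpha_ih)\Big)^\theta\le\sum_{i\in\mathcal S}\pi_iq(\alpha_ih)^\theta.\tag{10}$$
Since $e^{-2x}\le q(x)\le e^{-x}$ for $x\ge0$, we have $q(\alpha_ih)^\theta\le e^{-\alpha_ih'}\le q(\alpha_ih'/2)$. This proves (4) at $h'$ for the halved rates.

For sharpness, let $\chi>1/2$ and $N=1$, so that (4) reads $(1-p)^h<q(\alpha h)$. As $q(\alpha)=1-\alpha+O(\alpha^2)$, we can choose $\alpha$ and $p$ with $e^{-2\chi\alpha}<1-p<q(\alpha)$. Then $h=1$ is stabilizing for $\alpha$. Since $q(\chi\alpha h')\sim e^{-2\chi\alpha h'}$, no sufficiently large $h'$ is stabilizing for $\chi\alpha$. ∎

If $q(x)$ is replaced by $e^{-x}$, which corresponds to the delay-free dropout threshold $\bar A_i^{-2}$ [13], then (10) gives exact monotonicity in $h$. In this sense, the repeated switches are caused by the input delay in (1).

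## VII. Conclusion

For scalar plants sharing a perfect channel under i.i.d. scheduling, we have determined the maximum number of stability switches up to constant factors. Imperfect channels allow linearly many switches, while halving the instability rates always carries stabilizability to all longer periods. Two questions remain open. The first is whether imperfect channels admit an $O(N)$ upper bound. The second is whether $\sigma(N)N^{-1/(2\beta)}$ converges.

## Appendix

### A. Proof of Lemma 1

**Part (a).** The poles solve $e^x=e^{\pm\mathrm i\pi/3}$, and the residue at a pole is $-1/(2e^{2x}-e^x)=e^{\pm\mathrm i\pi/6}/\sqrt3$. The function $g$ is $2\pi\mathrm i$-periodic and is bounded at any fixed distance from its poles. Since $g(0)=0$, Cauchy's partial fraction expansion gives
$$g(x)=\sum_{y\in Y}r_y\Big(\frac1{x-\mathrm iy}+\frac1{\mathrm iy}\Big).$$
Differentiating at $0$ gives $\sum_yr_y/y^2=1$. Subtracting $x\sum_yr_y/y^2$ yields (7).

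**Shape of $K$.** With $z=e^x$,
$$g''(x)=-\frac{z(4z^3-3z^2-3z+1)}{(z^2-z+1)^3}.$$
The cubic equals $-1$ at $z=1$ and increases for $z\ge1$. Thus $g''$ changes sign exactly once on $(0,\infty)$, from positive to negative.

The function $x^2K'=xg'-g$ starts at $0$, has derivative $xg''$, and tends to $-1$. So $K'$ also changes sign exactly once, from positive to negative. Since $K(0)=1$ and $K(\infty)=0$, the same is true of $\varphi=x(K-1)$. Let $x_0$ be the positive zero of $\varphi$.

**Part (b).** Euler's beta integral and a rotation of the contour give
$$\int_0^\infty u(xe^{\mathrm i\theta})x^{-s-1}dx=-\frac{\pi e^{\mathrm i\theta s}}{\sin\pi s},\qquad|\theta|<\pi,\quad1<\operatorname{Re}s<2.\tag{11}$$
We integrate (7) term by term, which absolute convergence allows, and pair $y$ with $-y$. This gives
$$G(s)=\frac{2\pi}{\sqrt3\,\sin\pi s}\Big(\frac3\pi\Big)^{s+1}D(s).\tag{12}$$
For real $s\in(1,2)$,
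$$\frac{d}{ds}\big[x_0^sG(s)\big]=-\int_0^\infty\varphi(x)\log\frac{x}{x_0}\Big(\frac x{x_0}\Big)^{-s}\frac{dx}x>0.$$
Hence $G$ and $D$ have at most one zero there.

Let $s=a+\mathrm i\tau$ with $a\in\{1.6,1.8\}$. The first series in (6) differs from $1$, and the second from $0$, by at most
$$\sum_{n\ge0}(6n+5)^{-2.6}\le5^{-2.6}+\frac{5^{-1.6}}{9.6}<0.03.$$
The first sine has modulus at least $\sin(\pi/30)\cosh(\pi\tau/2)>0.1\cosh(\pi\tau/2)$. The second has modulus at most $\cosh(\pi\tau/2)$. So the first term of (6) dominates, and $|D(s)|\ge0.06\cosh(\pi\tau/2)$.

At $\tau=0$ this also gives $D(1.6)>0>D(1.8)$, which locates $\beta$. The bound on $G$ follows from (12) and $|\sin\pi s|\le\cosh\pi\tau$.

**Part (c).** Integration by parts gives
$$\int_0^\infty K'(t)t^{1-\beta}dt=(\beta-1)G(\beta)=0.$$
The single sign change of $K'$ then shows that $\psi>0$ on $(0,\infty)$. As $x\to0$, we have $\psi(x)\sim x^2/(4-2\beta)$. As $x\to\infty$, we have $K'(x)\sim-x^{-2}$, so $\psi(x)=-x^\beta\int_x^\infty K'(t)t^{1-\beta}dt\to1/\beta$. Continuity completes the proof. ∎

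### B. Proof of Lemma 2

Split the $2n$ zeros into two groups of size $n$. For $l=1,2$, let $\mathcal B_l(z)$ be the product of $(z-t_j)/(z+t_j)$ over group $l$. Fix $x\in[1/n,n]$ with $f_L(x)\ne0$. The inequality $(1-r)/(1+r)\le e^{-2r}$ for $0\le r\le1$ gives
$$|\mathcal B_l(x)|\le e^{-n\min\{x,1/x\}}\le e^{-1}.\tag{13}$$

Consider
$$R(z)=\frac{x^2}{(z-x)(z+x)^2}\prod_{l=1}^2\Big(\frac1{\mathcal B_l(z)}-\mathcal B_l(x)\Big).$$
Since $1/\mathcal B_l(-x)=\mathcal B_l(x)$, the function $R$ is regular at $-x$. Its poles at the $t_j$ are at most simple, so they cancel in $Rf_L$. Also, $R(z)=O(|z|^{-3})$ at infinity.

The number of poles of $f_L$ in a disc grows linearly with the radius. We can therefore choose arbitrarily large circles at a fixed positive distance from all poles. On these circles $f_L(z)=O(|z|)$, so the integrals of $Rf_L$ tend to zero. The residue theorem gives
$$\frac{f_L(x)}4\prod_{l=1}^2\Big(\frac1{\mathcal B_l(x)}-\mathcal B_l(x)\Big)=-\sum_i\sum_{y\in Y}\frac{r_y}{b_i}R\Big(\frac{\mathrm iy}{b_i}\Big).$$

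On the imaginary axis $|\mathcal B_l|=1$, so $|R(\mathrm i\lambda)|\le4x^2(x^2+\lambda^2)^{-3/2}$. The inner sum is therefore bounded by a constant times
$$\sum_{y\in Y}\frac{b_i^2x^2}{(b_i^2x^2+y^2)^{3/2}}\lesssim\min\{b_i^2x^2,1\}.$$
Summing over $i$ and applying (13) proves the lemma. ∎

### C. Proof of Lemma 3

In Steps 1–4 we prove (i)–(iii) with $\beta$ replaced by $a\in\{1.6,1.8\}$. Normalize $\|w\|_a=1$, and put
$$\kappa=0.1,\qquad\mu=a-1+\kappa/2,\qquad\nu=2-a+\kappa/2\in(0,1/2).$$
Let $U(\zeta)=\sum_jc_ju(t_j\zeta)$. By (7),
$$w(x)=\sum_{y\in Y}\frac{\mathrm ir_y}y\,U\Big(\frac{\mathrm ix}y\Big).\tag{14}$$

**Step 1: a bound in the right half-plane.** Let $s=a+\mathrm i\tau$. By (9) and Lemma 1(b), $|\sum_jc_jt_j^s|\lesssim e^{\pi|\tau|/2}$. On this line $|\sin\pi s|\gtrsim e^{\pi|\tau|}$. For $|\theta|<\pi/2$, (11) therefore gives
$$\Big|\int_0^\infty U(re^{\mathrm i\theta})r^{-s-1}dr\Big|\lesssim e^{-(\pi/2-|\theta|)|\tau|}.$$
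Plancherel's theorem in the variable $\log r$ yields $\int_0^\infty|U(re^{\mathrm i\theta})|^2r^{-2a-1}dr\lesssim1/\cos\theta$. Multiplying by $(\cos\theta)^\kappa$ and integrating in $\theta$, we get
$$\iint_{\operatorname{Re}\zeta>0}|U(\zeta)|^2|\zeta|^{-2a-2}(\cos\arg\zeta)^\kappa\,dA(\zeta)\lesssim1,\tag{15}$$
where $dA$ is area measure.

**Step 2: passage to the disc.** Substitute $\zeta=(1-\omega)/(1+\omega)$. Then $U=JV$, where
$$J(\omega)=\frac{(1-\omega)^2}{1+\omega},\qquad V(\omega)=\sum_j\frac{c_jt_j^2}{(1+t_j)(1-d_j\omega)},\qquad d_j=\frac{t_j-1}{t_j+1}\in[0,\tfrac13].$$
We have
$$\frac{dA(\zeta)}{|\zeta|^2}=\frac{4\,dA(\omega)}{|1-\omega^2|^2},\qquad\cos\arg\zeta=\frac{1-|\omega|^2}{|1-\omega^2|}.$$
Thus (15) becomes
$$\iint_{|\omega|<1}|V|^2|1-\omega|^{-2\mu}|1+\omega|^{-2\nu}(1-|\omega|)^\kappa\,dA\lesssim1.$$
Put $\epsilon=1/(8m)$ and $\Omega(\omega)=(|1-\omega|+\epsilon)^\mu(|1+\omega|+\epsilon)^\nu$. By averaging, some $\rho\in[1-2\epsilon,1-\epsilon]$ satisfies
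$$\int_{|\omega|=\rho}|V/\Omega|^2\,|d\omega|\lesssim m^{1+\kappa}.\tag{16}$$

**Step 3: crossing the unit circle.** We remove the poles of $V$ by the standard Blaschke-product device. With $\rho_0=1-3\epsilon$, define
$$H(\omega)=V(\omega)\Big(1-\frac{\rho_0}\omega\Big)^{-\mu}\Big(1+\frac{\rho_0}\omega\Big)^{-\nu}\prod_{j=1}^m\frac{\rho(1-d_j\omega)}{\omega-d_j\rho^2}.$$
This function is analytic for $|\omega|\ge\rho$, including at infinity. Its $L^2$ means on circles are therefore nonincreasing in the radius.

Each factor of the product has modulus one on $|\omega|=\rho$. On the annulus $\rho\le|\omega|\le1+\epsilon$, its logarithmic derivative is bounded by an absolute constant. The annulus has width $O(1/m)$, so the whole product has modulus $\asymp1$ there. We also have $|1\mp\rho_0/\omega|\asymp|1\mp\omega|+\epsilon$ there. Hence $|H|\asymp|V/\Omega|$ on the annulus, and (16) holds for every radius in $[1-\epsilon,1+\epsilon]$. Integrating over these radii gives
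$$\iint_{||\omega|-1|\le\epsilon}|V/\Omega|^2\,dA\lesssim m^\kappa.$$

For $|\omega|=1$, let $\mathcal D_\omega$ be the disc of radius $\epsilon$ about $\omega$. The weight $\Omega$ varies by a bounded factor on $\mathcal D_\omega$. Cauchy's estimates give
$$|V(\omega)|^2\lesssim m^2\iint_{\mathcal D_\omega}|V|^2dA,\qquad|V'(\omega)|^2\lesssim m^4\iint_{\mathcal D_\omega}|V|^2dA.$$
Any given point lies in $\mathcal D_\omega$ only for $\omega$ in an arc of length $O(1/m)$. We conclude that
$$|V|\lesssim m^{1+\kappa/2}\,\Omega\ \text{ on }|\omega|=1,\qquad\int_{|\omega|=1}\frac{|V'|^2+m^2|V|^2}{\Omega^2}|d\omega|\lesssim m^{3+\kappa}.\tag{17}$$

**Step 4: return to $w$.** For $\zeta=\mathrm i\lambda$, we have $|\omega|=1$ and
$$|1-\omega|=\frac{2|\lambda|}{\sqrt{1+\lambda^2}},\quad|1+\omega|=\frac2{\sqrt{1+\lambda^2}},\quad|d\omega|=\frac{2\,|d\lambda|}{1+\lambda^2},\quad|J|\le2\min\{\lambda^2,|\lambda|\}.$$

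If $|\lambda|\le1/m$, then $\Omega\lesssim m^{-\mu}$, so (17) gives $|U(\mathrm i\lambda)|\lesssim m^{2-a}\lambda^2$. Every $y\in Y$ has $|y|>1$, so (14) gives (i).

For every $\lambda\ne0$ we have $\Omega\lesssim|\lambda|^{-\nu}+m^{-\nu}$, and hence
$$|U(\mathrm i\lambda)|\lesssim m^a\big[(|\lambda|/m)^{1-\nu}+|\lambda|/m\big].$$
Substituting this into (14) gives (ii).

For (iii), we let constants depend on $\Lambda$. If $0<|\lambda|\le\Lambda m$, then $\Omega\lesssim|\lambda|^{-\nu}$ and $|J'|\le2|\lambda|+\lambda^2\lesssim m|\lambda|$. Thus $|(JV)'|\lesssim|\lambda|(|V'|+m|V|)$. For $0<\ell\le\Lambda m$, the Cauchy–Schwarz inequality and (17) give
$$\int_0^\ell|U'(\pm\mathrm i\lambda)|\,d\lambda\lesssim m^{(3+\kappa)/2}\Big(\int_0^\ell\lambda^{-2\nu}d\lambda\Big)^{1/2}\lesssim m^a(\ell/m)^{1/2-\nu}.$$
Applying this with $\ell=\Lambda m/|y|$ to each term of (14), we obtain
$$\int_0^{\Lambda m}|w'|\lesssim m^a\sum_{y\in Y}|y|^{\nu-3/2}\lesssim m^a.$$
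This is (iii).

**Step 5: passage from $a$ to $\beta$.** We now drop the normalization. Take $a=1.8$. By (i) for this $a$, the interval $(0,\delta/m)$ contributes at most $C\delta^{0.2}\|w\|_a$ to $\|w\|_a$ when $\delta\le1$. Choose an absolute $\delta$ that makes this at most half. Then
$$\|w\|_a\le2(m/\delta)^{a-\beta}\|w\|_\beta.$$
Substituting this into (i) for $a$ proves (i) for $\beta$.

Next take $a=1.6$. By (ii) for this $a$, the interval $(\Lambda_1m,\infty)$ contributes at most $C\Lambda_1^{-0.6}\|w\|_a$ when $\Lambda_1\ge1$. Choose an absolute $\Lambda_1$ that makes this at most half. Then
$$\|w\|_a\le2(\Lambda_1m)^{\beta-a}\|w\|_\beta.$$
Substituting this into (ii) and (iii) for $a$ proves them for $\beta$. ∎

### D. Proof of Lemma 4

Normalize $\|w\|_\beta=1$. Put $d\eta=x^{-\beta-1}dx$, $I=[1/T,T]$ and $b=v'(0)$. By Lemma 3(i) and (ii),
$$\int_{(0,\infty)\setminus I}|w|\,d\eta\lesssim\Lambda^{\beta-2}+\Lambda^{1-\beta}.$$
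Fix $\Lambda>1$ so that this integral is at most $1/8$. By (9) and $G(\beta)=0$, we have $\int_0^\infty w\,d\eta=0$. Therefore
$$\Big|\int_Iw\,d\eta\Big|\le\frac18,\qquad\int_I|w|\,d\eta\ge\frac78.$$

Let $Q=\int_Ix\,d\eta\lesssim m^{\beta-1}$ and $X=\int_I|v|\,d\eta$. Since $v=w+bx$, these two inequalities give
$$|b|Q\le X+\tfrac18,\qquad\tfrac78\le X+|b|Q.$$
It follows that $X\ge3/8$.

On $I$ we have $|v|\le2S-v$, because $S\ge0$ and $v\le S$. Also $\eta(I)\le TQ$. Hence
$$X\le2S\,\eta(I)-bQ+\tfrac18\le Q\Gamma+\tfrac18.$$
This gives $Q\Gamma\ge1/4$, so $\Gamma>0$. It also gives $|b|Q\le Q\Gamma+1/4\le2Q\Gamma$. Finally, Lemma 3(iii) yields
$$\int_0^T|v'|\le C_\Lambda m^\beta+|b|T\le\big(4C_\Lambda m^\beta Q+2T\big)\Gamma\lesssim m^{2\beta-1}\Gamma.\qquad∎$$
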